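\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yin}{y_{\rm in}}
\newcommand{\yout}{y_{\rm out}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact detection boundary for community structure in real-valued edge-weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how weak the community structure of an edge-weighted graph can be while its existence remains testable. The weight distributions are arbitrary and unknown, and their differences are measured by the Cram\'er--von Mises distance. For $n$ nodes and $K$ clusters with $K\to\infty$ and $K=o(n/\log n)$, we obtain the minimax detection boundary with its exact constant. For all other $K\le n/3$ we obtain its order. A single rank test, which does not need to know $K$, attains the boundary.
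\end{abstract}

\section{Introduction}
Many networks attach a real number to each pair of nodes, such as a correlation between brain regions or a signed rating between people. Before dividing the nodes into clusters, one would like to know whether there is anything to find. Community structure means here that the distribution of an edge weight depends on the clusters of its two endpoints.

Tokuda \cite{tokuda} gave a necessary and sufficient condition for the absence of such structure: both the normalized weight matrix and its normalized entrywise exponential obey the semicircular law. That theorem concerns a fixed number of clusters of fixed proportions. The block distributions are also fixed, and they belong to one location--scale family with a moment generating function. It does not say how small the differences between blocks may be, or how many clusters there may be.

Quantitative results are known for particular models. For binary graphs there are tests based on extreme eigenvalues \cite{bickel,lei} and on signed subgraph counts \cite{jin,bangachev}. For weighted graphs, detection limits have been derived for exponential families \cite{yuan} and for a rank-one signal in non-Gaussian noise \cite{perry}. Kunisky \cite{kunisky} allows general distributions with fixed $K$, and proves lower bounds against tests of low coordinate degree. The closest work to ours is that of Banks et al.\ \cite{banks}. For equal clusters with a common shift of the diagonal blocks in Gaussian noise, they find the exact threshold as first $n\to\infty$ and then $K\to\infty$. For Gaussian mixtures, where the cluster parameters are unknown, their bounds differ by a factor $\sqrt2$.

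In this paper every block has its own unknown distribution, no moment or density is assumed, and $K$ grows with $n$. Let $\Delta^2$ be the mean squared Cram\'er--von Mises distance between the distribution of an edge and the pooled distribution. We show that, for $1\ll K\ll n/\log n$, the best worst-case power jumps from the significance level to one as $\Delta^2$ crosses
\begin{equation}\label{rho}
\rho_{n,K}=\frac1{n^2}\min_{0<\theta<\pi^2/2}\frac{2n\log K+K^2\Lambda(\theta)}{\theta},
\qquad
\Lambda(\theta)=\frac12\log\frac{\sqrt{2\theta}}{\sin\sqrt{2\theta}}-\frac\theta6 .
\end{equation}
To our knowledge, this is the first exact minimax detection boundary for block models with unrestricted blocks and a growing number of clusters.

Our test combines Cram\'er--von Mises statistics \cite{anderson,kiefer}, a scan over partitions, and a version of the signed quadrilateral count \cite{jin}. The lower bound uses a truncated second moment, as in \cite{butucea,arias,banks}. The main work is to construct and analyze a prior that uses nearly all $K^2/2$ blocks independently and yet leaves no trace in the node degrees. Section~\ref{method} gives the setting, the test and the results. The proofs are in the Appendix.

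\section{Method}\label{method}
We first define the strength of community structure. We then show what the semicircular law can see of it, and construct an optimal test.

\subsection{Setting}
The graph has $n$ nodes and $N=\binom n2$ edges $e=\{i,j\}$, with independent real weights $w_e$. The nodes are partitioned into clusters. A \emph{block} is the set of edges between two clusters or within one cluster. Edges in the same block have the same distribution, which is arbitrary. The null hypothesis is
\[
H_0:\ \text{all weights have the same distribution.}
\]
We assume that every cluster has at least three nodes. Some such condition is needed: with single-node clusters and one-point distributions, every realization under $H_0$ would itself be a block model.

Let $P_e$ be the distribution function of $w_e$, and let $\bar P=N^{-1}\sum_eP_e$. With independent uniform variables $\xi_e$, put
\[
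u_e=(1-\xi_e)\bar P(w_e-)+\xi_e\bar P(w_e).
\]
The distribution functions $F_e$ of the $u_e$ satisfy $N^{-1}\sum_eF_e(t)=t$ on $[0,1]$, so they are continuous. Define
\[
D_e(t)=F_e(t)-t,\qquad \Delta^2=\frac1N\sum_e\|D_e\|^2 ,
\]
with the norm of $L^2[0,1]$. For continuous weights, $\Delta^2=N^{-1}\sum_e\int(P_e-\bar P)^2d\bar P$. In all cases, $\Delta=0$ if and only if $H_0$ holds. We write $\mathcal P(n,K,x)$ for the set of models with at most $K$ clusters and $\Delta^2\ge x$.

The $u_e$ are not observed, but their ranks are those of the $w_e$ with ties broken by the $\xi_e$. Let $\hat u_e$ be this rank divided by $N$.

\subsection{Statistical test}
For $t\ne0$, apply the exponential normalization of \cite{tokuda} to the ranks. That is, let $T_t$ be the symmetric matrix with zero diagonal whose other entries are the numbers $\exp(t\hat u_e)$, standardized to empirical mean zero and variance one, and divided by $\sqrt n$. The following is a distribution-free counterpart of the theorem in \cite{tokuda} (proof in Appendix~\ref{appA}).

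\begin{proposition}\label{semi}
Suppose that there are $o(n)$ clusters. Then $\Delta\to0$ if and only if, for every $t\neq0$, the empirical eigenvalue distribution of $T_t$ converges in probability to the semicircular distribution.
\end{proposition}

Thus this criterion misses every alternative with $\Delta\to0$. To reach those alternatives we use the Cram\'er--von Mises kernel
\[
h(u,v)=\int_0^1(\one\{u\le t\}-t)(\one\{v\le t\}-t)\,dt=\frac13-\max(u,v)+\frac{u^2+v^2}2 .
\]
For a block $B$, let $\hat U_B=|B|^{-1}\sum h(\hat u_e,\hat u_f)$, summed over ordered pairs of distinct edges of $B$. Define
\[
S_K^+=\max\sum_{B:\,|B|>\log n}\hat U_B,\qquad
S_K^-=\max\sum_{B:\,|B|\le\log n}\hat U_B ,
\]
where each maximum is over partitions into at most $K$ clusters of at least three nodes.

When the clusters are very numerous, a four-cycle count does better. Draw a uniformly random matching $\mathcal M$ with $\lfloor n/2\rfloor$ edges. Let $\nu$ be the empirical distribution of $(u_f)_{f\in\mathcal M}$, and let $\tilde F$ be its distribution function. Put $X_{ij}=\one\{u_{ij}\le\cdot\,\}-\tilde F\in L^2(\nu)$, except that $X_{ij}=0$ if $i=j$ or $\{i,j\}\in\mathcal M$. Define
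\[
Q=\sum_{i\ne i'}\sum_{j\ne j'}\langle X_{ij},X_{i'j}\rangle\langle X_{ij'},X_{i'j'}\rangle .
\]
This statistic depends only on the ranks and on $\mathcal M$, and it can be computed in $O(n^3)$ operations.

Under $H_0$ the ranks form a uniform permutation. The null quantiles in Algorithm~\ref{algo} therefore do not depend on the weight distribution. By the union bound, the test has level at most $\alpha$ for every $n$.

\begin{algorithm}
\caption{Rank test for community structure}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} edge weights and a level $\alpha\in(0,1)$.
\STATE Rank the weights, breaking ties at random.
\STATE Reject $H_0$ if $Q$ exceeds its null $(1-\alpha/2)$-quantile.
\FOR{$K=2,\ldots,\lfloor n/3\rfloor$}
\STATE Reject $H_0$ if $S_K^+$ or $S_K^-$ exceeds its null $(1-\alpha/(2n))$-quantile.
\ENDFOR
\STATE Otherwise accept $H_0$.
\end{algorithmic}
\end{algorithm}

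Our main result is that no test improves on this one (proof in Appendices~\ref{appB} and~\ref{appC}).

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$, and let $2\le K=K_n\le n/3$ and $x_n>0$. Consider the following statements.
\begin{itemize}
\item[(D)] The power of Algorithm~\ref{algo} tends to one uniformly over $\mathcal P(n,K,x_n)$.
\item[(U)] For every sequence of level-$\alpha$ tests, the infimum of the power over $\mathcal P(n,K,x_n)$ is at most $\alpha+o(1)$.
\end{itemize}
\begin{enumerate}
\item[(i)] Suppose that $K\to\infty$ and $K=o(n/\log n)$. For every fixed $\delta\in(0,1)$, (D) holds if $x_n\ge(1+\delta)\rho_{n,K}$, and (U) holds if $x_n\le(1-\delta)\rho_{n,K}$.
\item[(ii)] For any sequence $K$, put $r_n=\min(\rho_{n,K},\sqrt K/n)$. Then (D) holds if $x_n/r_n\to\infty$, and (U) holds if $x_n/r_n\to0$. If $nx_n/\sqrt K\to\infty$, the statistic $Q$ alone gives (D).
\end{enumerate}
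\end{theorem}

With $\lambda_\ell=(\pi\ell)^{-2}$, Euler's product for the sine gives
\begin{equation}\label{Lambda}
\Lambda(\theta)=\sum_{\ell\ge1}\Big(-\tfrac12\log(1-2\theta\lambda_\ell)-\theta\lambda_\ell\Big).
\end{equation}
Hence $\Lambda(\theta)\ge\theta^2/90$, with asymptotic equality as $\theta\to0$. It follows that
\[
\rho_{n,K}\sim\frac{4\log K}{\pi^2n}\quad(K^2\ll n\log K),\qquad
\rho_{n,K}\sim\frac{2K\sqrt{\log K}}{\sqrt{45}\,n^{3/2}}\quad(K^2\gg n\log K),
\]
and Eq.(\ref{rho}) describes the whole transition between these regimes. The alternatives of \cite{tokuda} have fixed $K$ and $\Delta$ bounded away from zero. By part (ii), $\Delta^2\gg1/n$ suffices for fixed $K$, and $\Delta^2\gg n^{-1/2}$ suffices even with $n/3$ clusters.

\section{Discussion}
We have located the point at which the existence of community structure becomes testable, without assumptions on the weight distributions. The proof of (U) only requires the test to be valid for uniform weights, and it lets the test depend on $K$. In the range of part (i), not knowing the null distribution or $K$ therefore costs nothing, even in the constant. For $K^2\gg n\log n$, the boundary is of smaller order than the rate $K^2/n^2+(\log K)/n$ for estimating a binary block model \cite{gao}.

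Two questions remain. For bounded $K$, and for $K$ of order $n/\log n$ or larger, we have found only the order of the boundary. Also, the scans take exponential time. The statistic $Q$ has the optimal order in those two ranges, but we do not know whether a polynomial-time test can beat the order $\sqrt K/n$ between them.

\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}
We prove uniform statements along arbitrary sequences of models, and pass to subsequences freely. Constants $c,C>0$ do not depend on $n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We put $\Ent=n\log K$, so that $N\rho_{n,K}\asymp\Ent+K\sqrt\Ent$.

The empirical distribution function $\hat F$ of all the $u_e$ satisfies $\hat u_e=\hat F(u_e)$ and $\E\hat F(t)=t$. Hoeffding's inequality at the points $j/N$ gives, in every model,
\begin{equation}\label{rank}
\sum_e(\hat u_e-u_e)^2\le4\log^2n\qquad\text{with probability }1-o(1/n).
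\end{equation}

\section{Proof of Proposition~\ref{semi}}\label{appA}
Let $m$ and $\varsigma^2$ be the mean and variance of $e^{tu}$ for uniform $u$. The standardizing constants in $T_t$ converge to these values. By Eq.(\ref{rank}) and the Hoffman--Wielandt inequality, we may replace $T_t$ by the matrix $Z$ with off-diagonal entries $(e^{tu_e}-m)/(\varsigma\sqrt n)$.

The variables $F_e(u_e)$ are independent and uniform, and
$\E(F_e(u_e)-u_e)^2=\int D_e^2\,dF_e=\|D_e\|^2$. If $\Delta\to0$, the same inequality lets us replace $u_e$ by $F_e(u_e)$, and Wigner's theorem applies.

Conversely, suppose that $Z$ obeys the semicircular law. The matrix $\E Z$ has rank $o(n)$, up to a diagonal matrix of norm $O(n^{-1/2})$. So $Z-\E Z$ obeys the law too, and hence $\liminf n^{-1}\E\|Z-\E Z\|_F^2\ge1$. Since $n^{-1}\E\|Z\|_F^2=1-1/n$, we get $n^{-1}\|\E Z\|_F^2\to0$. After integration by parts, this says that $N^{-1}\sum_e\langle D_e,e^{t\,\cdot}\rangle^2\to0$ for every $t\ne0$. These exponentials span a dense subspace of $L^2[0,1]$, and by Helly's theorem the $D_e$ lie in a fixed compact set. Thus $\Delta\to0$. \qed

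\section{Proof of Theorem~\ref{main}: detection}\label{appB}
\subsection{The scan statistics}
Let $U_B$ be $\hat U_B$ computed from the $u_e$, and let $V_B$ be the same sum with the terms $e=f$ included. Then $0\le V_B-U_B\le1/3$. We use three classical facts, with $m=|B|$.
\begin{itemize}
\item In terms of order statistics, $V_B=\frac1{12m}+\sum_i\big(u_{(i)}-\frac{2i-1}{2m}\big)^2$. In particular, $\sqrt{V_B}$ is $1$-Lipschitz for the Euclidean norm.
\item Under $H_0$, $\E U_B=0$ and $\E V_B=1/6$. As $m\to\infty$, $U_B$ converges in law to $\sum_\ell\lambda_\ell(\chi_\ell^2-1)$ with independent standard normal $\chi_\ell$ \cite{anderson}. The logarithmic moment generating function of this limit is $\Lambda$.
\item A $1$-Lipschitz function $f$ of independent uniform variables satisfies $\Pr(f\ge\E f+y)\le e^{-\pi^2y^2/2}$. This follows from the sharp logarithmic Sobolev inequality on $[0,1]$ by tensorization and Herbst's argument \cite[Chapter 5]{bgl}.
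\end{itemize}
Fix $\theta_0<\pi^2/2$. Under $H_0$, these facts give $\sup_m\E e^{\theta_1|U_B|}<\infty$ for some $\theta_1>\theta_0$. The functions $(e^{\theta y}-1-\theta y)/\theta^2$, $0<\theta\le\theta_0$, are locally equicontinuous in $y$ and bounded by $y^2e^{\theta_0|y|}$. Hence $(\E e^{\theta U_B}-1)/\theta^2$ is bounded, and converges uniformly in $\theta$ to $(e^{\Lambda(\theta)}-1)/\theta^2\ge1/90$. So, uniformly on $(0,\theta_0]$,
\begin{equation}\label{mgf}
\log\E e^{\theta U_B}\le C\theta^2\ \text{ for all }m,\qquad
\log\E e^{\theta U_B}\le(1+o(1))\Lambda(\theta)\ \text{ as }m\to\infty .
\end{equation}

\emph{Removing the ranks.} Write $\rho=\rho_{n,K}$. Let $S,\hat S,V$ be the sums of $U_B,\hat U_B,V_B$ over at most $K^2$ disjoint blocks. The function $\sqrt V$ is $1$-Lipschitz, while $V-S$ is $K$-Lipschitz and lies in $[0,K^2]$. On the event in Eq.(\ref{rank}), simultaneously for all such families of blocks,
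\[
|\hat S-S|\le C\log n\,\big(\log n+K+\sqrt{|S|}\big)=o(|S|+N\rho).
\]
We may therefore work with $U_B$.

\emph{Critical values.} Assume $K=o(n/\log n)$. There are at most $K^n$ partitions. By Eq.(\ref{mgf}) and Chernoff's bound, with null probability at least $1-e^{-n}$ every sum over large blocks is at most
\[
\theta^{-1}\Big(\Ent+n+(1+o(1))\tfrac{K(K+1)}2\Lambda(\theta)\Big).
\]
Take $\theta$ to be the smaller of $\theta_0$ and the minimizer in Eq.(\ref{rho}). This loses a factor of at most $\pi^2/(2\theta_0)$, which is arbitrarily close to one. So the critical value of $S_K^+$ is at most $(1+o(1))N\rho$ if $K\to\infty$, and at most $CN\rho$ in any case.

Blocks with at most $\log n$ edges involve only clusters with at most $\log n$ nodes. Hence $S_K^-$ is a maximum of at most $e^{\Ent'}$ distinct sums, where $\Ent'=K\log n\log(n+1)=o(\Ent)$. By the first bound in Eq.(\ref{mgf}), with probability at least $1-e^{-\Ent'}$ all of them are at most $C(\Ent'+K\sqrt{\Ent'})$. So the critical value of $S_K^-$ is at most $o(N\rho)$.

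\emph{Power.} Let $B$ be a block of the true partition, and let $D_B$ be the common value of $D_e$ on it. Splitting $\one\{u_e\le t\}-t$ into $D_B$ and a centered part gives
\[
\E U_B=(|B|-1)\|D_B\|^2,\qquad \operatorname{Var}U_B\le C(1+|B|\|D_B\|^2).
\]
If $\Delta^2\ge\rho$, the sums over large and over small blocks thus have standard deviation $O(K+\sqrt N\Delta)=o(N\Delta^2)$. Now $\sum_B|B|\|D_B\|^2=N\Delta^2$ and $|B|\ge3$. If the small blocks carry a fraction of this total that is bounded away from zero, $S_K^-$ rejects with probability tending to one. If the fraction tends to zero, then $S_K^+\ge(1-o_P(1))N\Delta^2$.

This proves (D) in part (i). It also proves (D) whenever $x_n/\rho\to\infty$ and $K=o(n/\log n)$. For $K\ge cn/\log n$ we have $\sqrt K/n=O(\rho)$, so only the claim about $Q$ remains.

\subsection{The four-cycle statistic}
Condition on $\mathcal M$ and on $(u_f)_{f\in\mathcal M}$. The $X_e$ are then independent and have norm at most one. Write $X_e=\mu_e+Z_e$ with $\mu_e=\E X_e$. The matrix $\Gamma_{ii'}=\sum_j\langle\mu_{ij},\mu_{i'j}\rangle$ is positive semidefinite, and
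\[
\E Q=\sum_{i\ne i'}\Gamma_{ii'}^2-\sum_j\sum_{i\ne i'}\langle\mu_{ij},\mu_{i'j}\rangle^2,
\quad\text{so}\quad
\|\Gamma\|_F^2-2\sum_i\Gamma_{ii}^2\le\E Q\le\|\Gamma\|_F^2 .
\]
Expand $Q$ according to the set of edges that carry a factor $Z$. Terms with different sets are uncorrelated, and there are three kinds.
\begin{itemize}
\item Sets that touch four nodes contribute variance $O(n^4)$.
\item Two adjacent edges $ab,cb$ have coefficient $\Gamma_{ac}+O(1)$ or $\sum_j\mu_{aj}\otimes\mu_{cj}+O(1)$. In both cases the squared norms of the main terms sum over $a,c$ to $\|\Gamma\|_F^2$. The variance is $O(n\|\Gamma\|_F^2+n^3)$.
\item A single edge $ij$ has coefficients of the form $\sum_{i'}\Gamma_{ii'}\mu_{i'j}+O(n)$. The variance is $O(\tr\Gamma^3+n^4)$.
\end{itemize}
Hence $\operatorname{Var}Q\le C(n^4+\|\Gamma\|_F^3)$. Under $H_0$, $\|\Gamma\|_F\le\tr\Gamma\le n^2\sup_t|\tilde F(t)-t|^2=O_P(n)$. So the critical value is at most $Cn^2$.

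Now suppose $n\Delta^2/\sqrt K\to\infty$, and put $\psi=N^{-1}\sum_eD_e^2\in[0,1]$. Each edge of $\mathcal M$ is uniform, and two of its edges form a uniform disjoint pair. So $\int\psi\,d\nu$ has mean $\Delta^2$ and variance $O(\Delta^2/n)=o(\Delta^4)$. Since $\sum_e(F_e-\tilde F)^2\ge N\psi$ pointwise,
\[
\tr\Gamma\ge2N\int\psi\,d\nu-n=(1-o_P(1))n^2\Delta^2\gg n\sqrt K .
\]
If $i,i'$ are in the same cluster, then $\mu_{ij}=\mu_{i'j}$ except where one of them was set to zero. This gives $\Gamma_{ii'}\ge(\Gamma_{ii}-2)_+$. With $n_i\ge3$ the size of the cluster of $i$, we obtain
\[
\|\Gamma\|_F^2\ge\sum_in_i(\Gamma_{ii}-2)_+^2 .
\]
The right side is at least $(3-o_P(1))\sum_i\Gamma_{ii}^2$, because $\tr\Gamma\gg n$. By Cauchy--Schwarz and $\sum_i1/n_i\le K$, it is also at least $(\tr\Gamma-2n)^2/K\gg n^2$. Thus $\E Q\ge(1/3-o_P(1))\|\Gamma\|_F^2$, which dominates both the standard deviation and the critical value. \qed

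\section{Proof of Theorem~\ref{main}: undetectability}\label{appC}
Let $\E_0$ denote expectation under independent uniform weights. It suffices to find a prior that gives mass $1-o(1)$ to $\mathcal P(n,K,x_n)$ and whose likelihood ratio $L$ satisfies $\E_0|L-1|\to0$. The latter follows if some $0\le\tilde L\le L$ has
\begin{equation}\label{goal}
\E_0\tilde L\to1,\qquad \E_0\tilde L^2\le1+o(1).
\end{equation}
The functions $\phi_\ell(u)=\sqrt2\cos(\pi\ell u)$ are centered and orthonormal. Their primitives $\int_0^t\phi_\ell$ are orthogonal, with squared norms $\lambda_\ell$.

We use two elementary facts repeatedly. If $X$ is standard Gaussian and $A$ is symmetric with $\tr A=0$ and $\|A\|\le1/2$, then
\begin{align}
\log\E e^{X^TAX/2+b^TX}&=-\tfrac12\log\det(I-A)+\tfrac12b^T(I-A)^{-1}b\nonumber\\
&\le(\tfrac14+\|A\|)\|A\|_F^2+|b|^2.\label{gauss}
\end{align}
Also, suppose that an exponent is affine in each of several independent random vectors. Replacing them one at a time by vectors with larger moment generating functions can only increase its exponential moment. We call this \emph{replacement}. It extends Eq.(\ref{gauss}), up to constants, to bounded centered variables when $A$ has zero diagonal.

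If $K$ is bounded, then $x_n=o(1/n)$. Take independent signs $\sigma_i$ and edge densities $1+\sqrt\gamma\,\sigma_i\sigma_j\phi_1$, with $\gamma=100x_n$. Then $\Delta^2=(1+o_P(1))\gamma/\pi^2$, and
\[
\E_0L^2\le\E e^{\gamma(\sum_i\sigma_i)^2/2}\le(1-n\gamma)^{-1/2}\to1 .
\]
From now on $K\to\infty$.

\subsection{The prior}
Fix an integer $q\ge2$, and put
\[
d=q-1,\qquad k=\lfloor(K-1)/q\rfloor,\qquad s=\lfloor(n-3)/k\rfloor .
\]
Set aside $n-ks$ nodes as one cluster. All edges at these nodes are uniform and play no further role. Split the other nodes into $s$ \emph{layers} of size $k$. In each layer, assign labels $a_i\in\{1,\ldots,k\}$ by an independent uniform bijection. The $s$ nodes with the same label form a \emph{group}. The edges between two groups, or within one, form a \emph{tile}.

Each node also receives an independent uniform vertex $v_i$ of a regular simplex in $\mathbb R^d$, scaled so that $\E v_i=0$, $\E v_iv_i^T=I$ and $|v_i|^2=d$. There is one exception. If $K>\sqrt n\log^2n$, the first $3q$ layers are \emph{frozen}: each vertex of the simplex is given to all nodes in three of these layers. The clusters are the level sets of $z_i=\mathbf e_{a_i}\otimes v_i\in\mathbb R^{kd}$, where $\mathbf e_a$ is a coordinate vector.

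Let $G^1,\ldots,G^q$ be independent symmetric $kd\times kd$ matrices. Their diagonal $d\times d$ blocks vanish, and the entries above these blocks are independent copies of a bounded symmetric variable $g$. Given $z$ and $G$, the weight $w_{ij}$ has density
\[
1+\sum_{\ell\le q}\vartheta_{ij,\ell}\,\phi_\ell,\qquad
\vartheta_{ij,\ell}=\frac{\sqrt{\tau_\ell}}s\,z_i^TG^\ell z_j .
\]
Write $\tau=\tau_1$ and $\gamma=\tau/s^2$. Along a subsequence, one of the following cases holds, and we choose the parameters accordingly.
\begin{itemize}
\item[(P1)] $K=o(n/\log n)$ and $K^2\ge c\,\Ent$. Let $q$ and $g_0$ be large constants, and let $g$ be standard normal conditioned on $|g|\le g_0$. Put $\tau_\ell=2\theta\lambda_\ell/(1-2\theta\lambda_\ell)$, where $\theta$ is the minimizer in Eq.(\ref{rho}).
\item[(P2)] $K^2=o(\Ent)$. Take $q=2$, $g=\pm1$, $\tau_2=0$ and $\gamma=4(1-\delta/2)(\log K)/n$.
\item[(P3)] $K\ge cn/\log n$ and $x_n=o(\sqrt K/n)$. Take $q=2$, $g=\pm1$, $\tau_2=0$ and $\gamma=100x_n$. Here $s\ge6$ and $ks\ge n/2$.
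\end{itemize}
Cases (P1) and (P2) give (U) in part (i). Adding (P3) gives (U) in part (ii).

In (P1), Eq.(\ref{Lambda}) and the stationarity condition $K^2(\theta\Lambda'-\Lambda)=2\Ent$ give
\begin{equation}\label{station}
\frac{K^2}4\sum_{\ell\ge1}\big(\tau_\ell-\log(1+\tau_\ell)\big)=\Ent,\qquad
\rho_{n,K}=\frac{K^2}{n^2}\sum_{\ell\ge1}\lambda_\ell\tau_\ell .
\end{equation}
In particular $\tau$ is bounded in (P1), and we may assume that it converges. In both (P1) and (P2),
\begin{equation}\label{scale}
ks\sim n,\qquad s/\log K\to\infty,\qquad k^2\min(\tau,\tau^2)\le C\Ent .
\end{equation}
In all cases $|\vartheta_{e,\ell}|\le C\sqrt\gamma\to0$, so the densities are valid and the pooled density is $1+o(1)$. Given $z$, the tiles are independent, and the law of large numbers yields
\[
\Delta^2=(1+o_P(1))\frac{k^2d^2}{n^2}\,\E g^2\sum_{\ell\le q}\lambda_\ell\tau_\ell .
\]
This exceeds $x_n$ with probability tending to one. In (P1) we use here Eq.(\ref{station}) and $\tau_\ell\le\tau/\ell^2$, with $q$ and $g_0$ large.

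Call $z$ \emph{balanced} if each of its $qk$ clusters has size within $(1\pm(s^{-1}\log K)^{1/4})s/q$. In (P1) and (P2), this has probability $1-o(1)$ by Hoeffding's inequality. In (P3), the frozen layers provide three nodes per cluster. So the prior gives mass $1-o(1)$ to $\mathcal P(n,K,x_n)$.

Let $L_{z,G}$ be the likelihood ratio given $(z,G)$, and let primes denote an independent copy of $(z,G)$. Then
\[
\E_0L_{z,G}L_{z',G'}=\prod_e(1+y_e),\qquad y_e=\sum_\ell\vartheta_{e,\ell}\vartheta'_{e,\ell},\qquad|y_e|\le C\gamma .
\]
In (P3) we take $\tilde L=L$, and only Section~\ref{many} is needed. Until that section we consider (P1) and (P2).

\subsection{Truncation}
For a node set $W$, let $L_{z,G,W}$ be the factor of $L_{z,G}$ coming from the edges inside $W$. Put $L_{z,W}=\E_GL_{z,G,W}$.

\begin{lemma}\label{renyi}
There are constants $\kappa,\delta_1\in(0,1/2)$ such that, for large $n$, all balanced $z$ and all $W$,
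\[
\E_0L_{z,W}^{1+\kappa}\le K^{\kappa(1-2\delta_1)|W|},
\]
provided in (P1) that $g_0$ is large enough.
\end{lemma}

\begin{proof}
In (P2), Jensen's inequality bounds the left side by
\[
\Big(\int_0^1(1+\sqrt\gamma\,\phi_1)^{1+\kappa}\Big)^{|W|^2/2}\le\exp\big\{(1+o(1))\kappa(1+\kappa)\gamma n|W|/4\big\},
\]
which suffices for small $\kappa$.

In (P1), $L_{z,W}$ is a product of independent factors $L_*$, one for each tile between distinct groups. Suppose that $fs^2$ edges of such a tile lie inside $W$. Put
\[
\cD=\frac{d^2}2\sum_{\ell\le q}\big(\tau_\ell-\log(1+\tau_\ell)\big)\asymp\tau^2 .
\]
We claim that
\begin{equation}\label{tile}
\log\E_0L_*^{1+\kappa}\le\kappa(1+1/q)f\cD .
\end{equation}
The values of $f$ sum to at most $k|W|/(2s)$, and $\cD\le2d^2\Ent/K^2$ by Eq.(\ref{station}). Summing Eq.(\ref{tile}) therefore gives at most $(1+o(1))\kappa(1+1/q)(1-1/q)^2|W|\log K$. This proves the lemma with $2\delta_1=1/q$.

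To prove the claim, let $J=s^{-2}\sum(v_i\otimes v_j)(v_i\otimes v_j)^T$, summed over these $fs^2$ edges with $i$ in the first group. Then $\tr J=d^2f$, and $\|J\|\le1+o(1)$ by balance. Let $\mathbf g_\ell\in\mathbb R^{d^2}$ collect the entries of $G^\ell$ for this tile. The moment generating function of $g$ is at most that of a standard normal. So for $\tau\|J\|\le1/2$, replacement gives
\begin{equation}\label{second}
\log\E_0L_*^2\le\log\E e^{\sum_\ell\tau_\ell\mathbf g_\ell^TJ\mathbf g'_\ell}\le-\frac12\sum_{\ell\le q}\log\det(I-\tau_\ell^2J^2).
\end{equation}
For $f$ below a constant $f_0$ that does not depend on $\kappa$ or $g_0$, this is at most $C\tau^2f^2\le f\cD$. Since $\E_0L_*^{1+\kappa}\le(\E_0L_*^2)^\kappa$, Eq.(\ref{tile}) follows. Now let $f\ge f_0$.

Suppose first that $\tau\to0$, and expand the product in $L_*$ by degree. The term of degree one vanishes because $\E g=0$. For fixed $G$, the term of degree $m$ is an elementary symmetric polynomial in at most $s^2$ independent centered variables bounded by $C\sqrt\gamma$. By convexity, its fourth moment can only increase if these are replaced by $\pm C\sqrt\gamma$. Bonami's inequality $\|p\|_4\le3^{m/2}\|p\|_2$ for polynomials of degree $m$ in random signs \cite[Chapter 9]{odonnell} then bounds its $L^4$ norm by $(C\tau)^{m/2}$. Hence $\|L_*-1\|_4=O(\tau)$. Taylor's formula and Eq.(\ref{second}) give
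\[
\log\E_0L_*^{1+\kappa}\le\frac{\kappa(1+\kappa)}2\E_0(L_*-1)^2+O(\tau^3)\le(1+o(1))\kappa(1+\kappa)f\cD ,
\]
so any $\kappa<1/q$ works.

Suppose next that $\tau$ has a positive limit. It suffices to treat sequences along which $J$ converges, and we use the same letters for the limits. Expanding the logarithm to second order and applying the central limit theorem shows that $L_*$ converges in law to
\[
\E_{\mathbf g}\exp\sum_{\ell\le q}\Big(\sqrt{\tau_\ell}\,\mathbf g_\ell^TZ_\ell-\frac{\tau_\ell}2\mathbf g_\ell^TJ\mathbf g_\ell\Big),
\]
with independent $Z_\ell\sim N(0,J)$. Since $g$ is bounded, $\E_0L_*^2=O(1)$, so the moments of order $1+\kappa$ converge. The density of $\mathbf g$ is at most $c(g_0)$ times the standard Gaussian density, where $c(g_0)\to1$ as $g_0\to\infty$. For $\kappa\tau<1$, Gaussian integration thus bounds the limit of $\log\E_0L_*^{1+\kappa}$ by
\[
2\log c(g_0)+\sum_{\ell\le q}\tr\Phi(\tau_\ell J),\qquad
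\Phi(t)=-\frac\kappa2\log(1+t)-\frac12\log(1-\kappa t).
\]
The function $\Phi$ is convex and $\Phi(0)=0$, so the sum is at most $d^2f\sum_\ell\Phi(\tau_\ell)$. Moreover $d^2\sum_\ell\Phi(\tau_\ell)/\kappa\to\cD$ as $\kappa\to0$. Choosing first $\kappa$ small and then $g_0$ large gives Eq.(\ref{tile}).
\end{proof}

Let $\varepsilon>0$ be a small constant, to be fixed in Sections~\ref{few} and~\ref{many}. Let $\mathcal A_z$ be the event that $L_{z,W}\le K^{(1-\delta_1)|W|}$ for all $W$ with $|W|>\varepsilon n$. Given a balanced $z$, the weights inside $W$ have density $L_{z,W}$. By Lemma~\ref{renyi} and Markov's inequality, $\mathcal A_z$ then fails with probability at most $2^nK^{-\kappa\delta_1\varepsilon n}\to0$. Also, $\max_\ell\|G^\ell\|\le C\sqrt k$ with probability $1-o(1)$, as for any symmetric matrix with independent bounded centered entries \cite[Section 2.3]{tao}. Hence
\[
\tilde L=\E_{z,G}\Big[L_{z,G}\,\one_{\mathcal A_z}\,\one\{\max_\ell\|G^\ell\|\le C\sqrt k\}\Big]
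\]
satisfies $\E_0\tilde L\to1$. We write $\cG$ for the event that both $G$ and $G'$ satisfy the norm bound.

\subsection{Overlap of two partitions}
A \emph{cell} is a set of nodes with the same pair $(a_i,a_i')$. Put $r=s/\min(\sqrt s,e^{\sqrt{\log K}})$, so that $r\to\infty$, $r=o(s)$ and $s/r=K^{o(1)}$. Let $\cS$ be the union of the cells with at least $r$ nodes, and $\cT$ the union of the other cells. Let $\yin$ be the sum of $y_e$ over the edges inside $\cS$, and $\yout$ the sum over all other edges.

\begin{lemma}\label{overlap}
Uniformly in $m\ge1$, $\Pr(|\cS|=m)\le K^{-(1-o(1))m}$. For each fixed $p\ge1$, uniformly in $z,z'$,
\[
\E_{G,G'}[\one_\cG e^{p\yin}]\le e^{C_p\Ent|\cS|^2/n^2},\qquad
\E_{G,G'}[\one_\cG e^{p\yout}]\le e^{o(\Ent)} .
\]
\end{lemma}

\begin{proof}
Fix the labels $a$. If $|\cS|=m$, there are at most $m/r$ large cells, and their label pairs can be chosen in at most $k^{2m/r}$ ways. Each such cell has $s$ candidate nodes, so the $m$ members can be chosen in at most $(es/r)^m$ ways. These nodes receive the prescribed labels $a'$ with probability at most $(e/k)^m$, since $k!/(k-j)!\ge(k/e)^j$. Multiplying gives the first claim.

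Put $O_W=\sum_{i\in W}z_iz_i'^T$. Then $\|O_W\|\le ds$, $\|O_\cS\|_F^2\le d^2s|\cS|$ and $\|O_\cT\|_F^2\le d^2rn=o(sn)$. Both $\yin$ and $\yout$ have the form
\[
\frac1{2s^2}\sum_\ell\tau_\ell\tr(O_1^TG^\ell O_2G'^\ell),
\]
with $(O_1,O_2)=(O_\cS,O_\cS)$ and $(O_\cT,O_\cT+2O_\cS)$ respectively. As a bilinear form in the entries of $G$ and $G'$, this has operator norm at most $C\tau$ and Frobenius norm at most $C\gamma\|O_1\|_F\|O_2\|_F$.

If $p\tau\le c$, replacement and Eq.(\ref{gauss}) bound the two logarithmic moments by $C_p\tau^2k^2|\cS|^2/n^2$ and $o(\tau^2k^2)$, and Eq.(\ref{scale}) applies. If $p\tau>c$, Eq.(\ref{scale}) gives $\gamma n^2\le C_p\Ent$. We then use $\yin\le C\gamma|\cS|^2$ and, on $\cG$, $\yout\le C\gamma k\|O_1\|_F\|O_2\|_F=o(\gamma n^2)$.
\end{proof}

We can now dispose of the pairs $z,z'$ with $|\cS|>\varepsilon n$. For such a pair put
\[
\Upsilon=\E_0\big[L_{z,G,\cS}L_{z',G',\cS}\one\{L_{z,\cS}\le K^{(1-\delta_1)|\cS|}\}\big].
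\]
Then $\Upsilon\le e^{\yin}$ and $\E_{G,G'}\Upsilon\le K^{(1-\delta_1)|\cS|}$. By H\"older's inequality, Cauchy--Schwarz and Lemma~\ref{overlap}, the contribution of the pair to $\E_0\tilde L^2$ is at most
\[
\E[\one_\cG\Upsilon e^{\yout}]\le(\E\Upsilon)^{1-1/p}\big(\E[\one_\cG e^{\yin+p\yout}]\big)^{1/p}
\le K^{(1-\delta_1)|\cS|}e^{C_2\Ent/p+o(\Ent)} .
\]
Together these pairs contribute at most $n\exp\{-(\delta_1\varepsilon-C_2/p-o(1))\Ent\}$, which tends to zero for a large fixed $p$. It remains to show that the pairs with $|\cS|\le\varepsilon n$ contribute at most $1+o(1)$.

\subsection{Small overlap when $K\le\sqrt n\log^2n$}\label{few}
Here no layer is frozen, $s/r=e^{\sqrt{\log K}}$, and Eq.(\ref{scale}) gives $\gamma n\le C\log^3K$. Fix $a,a'$, matrices $G,G'$ in $\cG$, and $v_i,v_i'$ for $i\in\cS$. Put $\zeta_i=v_i\otimes v_i'$. For $i\in\cT$ these vectors are independent and centered, with identity covariance and norm $d$.

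We have $y_{ij}=\zeta_i^TA_{ij}\zeta_j$, where $A_{ij}=s^{-2}\sum_\ell\tau_\ell G^\ell_{a_ia_j}\otimes G'^\ell_{a_i'a_j'}$ and $A_{ii}=0$. The block matrix $A$ arises from $s^{-2}\sum_\ell\tau_\ell G^\ell\otimes G'^\ell$, which has norm at most $C\gamma k$, by repeating each cell index as often as the cell has nodes. Hence
\begin{equation}\label{norms}
\|A_{\cT\cT}\|+\|A_{\cT\cS}\|\le C\gamma k\sqrt{rs},\qquad\|A\|_F^2\le C\gamma^2n^2\le C\log^6K .
\end{equation}
The first bound tends to zero faster than every power of $1/\log K$.

Let $\beta=(\log K)^{-7}$. Let $\omega_i$ be independent variables that equal $1+\beta^{-3}$ with probability $\beta^4$, and $1$ otherwise. For large $K$ and every vector $b$, with $t=|b|$,
\[
\E e^{b^T\zeta_i}\le1+\frac{t^2}2+(dt)^3e^{dt}\le1+\frac{t^2}2+\beta^4\big(e^{t^2/(2\beta^3)}-1\big)\le\E e^{\omega_it^2/2}.
\]
The middle inequality is clear for $t\ge1$. For $t\le1$ it follows from $\beta t^2/2+t^4/(8\beta^2)\ge t^3/(2\sqrt\beta)$.

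We may thus replace each $\zeta_i$, $i\in\cT$, by $\sqrt{\omega_i}$ times a standard Gaussian vector. For $p=1,2$, Eqs.(\ref{gauss}) and (\ref{norms}) give
\[
\E_\zeta e^{p\yout}\le\E_\omega\exp\Big\{\frac{p^2}4\sum_{i,j\in\cT}\omega_i\omega_j\|A_{ij}\|_F^2+|\cS|+o(1)\Big\}.
\]
With probability at least $1-e^{-\beta^4n/3}$ we have $\sum_i(\omega_i-1)\le2\beta n$. In that case the double sum exceeds $\|A_{\cT\cT}\|_F^2$ by at most $C\beta\gamma^2n^2=o(1)$. In any case it is at most $C\beta^{-6}\log^6K=o(\beta^4n)$. Therefore
\begin{equation}\label{out}
\E_\zeta e^{p\yout}\le\exp\big\{p^2\|A_{\cT\cT}\|_F^2/4+|\cS|+o(1)\big\},\qquad p=1,2 .
\end{equation}
Since $n^2\gamma^3\to0$,
\[
\prod_{e\not\subset\cS}(1+y_e)\le\exp\Big\{\yout-\frac12\sum_{e\subset\cT}y_e^2+o(1)\Big\}.
\]
The sum of squares has mean $\|A_{\cT\cT}\|_F^2/2$, and changing one $\zeta_i$ changes it by at most $Cn\gamma^2$. By McDiarmid's inequality, it is within $n^{-1/4}$ of its mean outside an event of probability at most $e^{-n^{1/3}}$. Outside this event use Eq.(\ref{out}) with $p=1$. On it use Cauchy--Schwarz and $p=2$. This gives
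\[
\E_\zeta\prod_{e\not\subset\cS}(1+y_e)\le e^{|\cS|+o(1)} .
\]
Finally, $\yin$ does not depend on the $\zeta_i$ with $i\in\cT$. By Lemma~\ref{overlap}, the pairs with $|\cS|\le\varepsilon n$ contribute at most
\[
e^{o(1)}\Big(1+\sum_{m\ge1}\big(eK^{C_1\varepsilon-1+o(1)}\big)^m\Big)=1+o(1),
\]
provided that $C_1\varepsilon\le1/2$. This proves Eq.(\ref{goal}) in the present case.

\subsection{Small overlap when $K>\sqrt n\log^2n$}\label{many}
This covers the rest of (P1), and also (P3), where we put $\varepsilon=1$. By Eq.(\ref{scale}) or the definition of (P3),
\begin{equation}\label{small}
\gamma^2ns\to0,\qquad\tau^2\log K\to0,\qquad\gamma^2ns^2\le C\log K .
\end{equation}
In (P3) the last quantity is $o(\log K)$. Let $Y$ be the number of pairs of nodes that share a cell. In (P1), $|\cS|\le\varepsilon n$ implies $Y\le(s|\cS|+rn)/2\le\varepsilon ns$ for large $n$. In (P3), $Y\le ns$ always holds. So it suffices to prove
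\begin{equation}\label{last}
\E\Big[\one\{Y\le\varepsilon ns\}\prod_e(1+y_e)\Big]\le1+o(1).
\end{equation}

\emph{Step 1: comparison with a scalar model.} Fix $a,a'$, and expand the product over edge sets $F$. The expectation of $\prod_{e\in F}y_e$ is at most $\bar\gamma^{|F|}$, where $\bar\gamma=C\gamma$. By the symmetry of $g$, it vanishes unless $F$ has an even number of edges in every tile of $a$ and of $a'$. Since $\E v_i=0$, it also vanishes if an unfrozen node has degree one in $F$.

Give the tiles of $a$ and of $a'$ independent uniform signs $\sigma$ and $\sigma'$. Let $\eta_i=1$ at frozen nodes. At the other nodes, let the $\eta_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These have mean zero, and all their higher moments are at least one. Comparing the expansions term by term gives
\[
\E\Big[\prod_e(1+y_e)\,\Big|\,a,a'\Big]\le\E_\eta\Psi,\qquad
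\Psi=\E_{\sigma,\sigma'}\prod_{e=\{i,j\}}(1+\bar\gamma\eta_i\eta_j\sigma_e\sigma'_e),
\]
where $\sigma_e$ and $\sigma_e'$ are the signs of the tiles containing $e$.

\emph{Step 2: averaging over the signs.} Let $M$ be the $k\times k$ matrix of cell sizes, and let $T=\tr(MM^T)^2$. Let $Y_\eta=\sum\eta_i\eta_{i'}$, summed over the pairs that share a cell. Put $\beta_e=\operatorname{artanh}(\bar\gamma\eta_i\eta_j)$, so that the factor of $e$ in $\Psi$ equals $e^{\beta_e\sigma_e\sigma_e'}/\cosh\beta_e$.

Define two matrices indexed by a tile of $a$ and a tile of $a'$. The matrix $\bar B$ counts their common edges, and $B$ sums $\beta_e$ over those edges. Entrywise, $|B|\le C\gamma\bar B$ and $\bar B_{\{a,b\},\{a',b'\}}\le M_{aa'}M_{bb'}+M_{ab'}M_{ba'}$. Hence $\|B\|\le C\tau\to0$. Since $\bar B$ has nonnegative integer entries, we also get $\|\bar B\|_F^2\le\tr(\bar B\bar B^T)^2\le16T^2$.

By replacement, $\E e^{\sigma^TB\sigma'}\le\det(I-BB^T)^{-1/2}$. With $\log\cosh\beta\ge\beta^2/2-\beta^4$, this gives
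\[
\log\Psi\le\frac12\|B\|_F^2-\frac12\sum_e\beta_e^2+C\gamma^4T^2=\sum_{\{e,f\}}\beta_e\beta_f+C\gamma^4T^2 .
\]
The last sum is over pairs of distinct edges that share both tiles. Replacing $\beta_e$ by $\bar\gamma\eta_i\eta_j$ in it costs at most $C\gamma^4\|\bar B\|_F^2$.

Adjacent edges $ij$ and $i'j$ share both tiles exactly when $i$ and $i'$ share a cell. They contribute $\bar\gamma^2(Y_\eta\sum_j\eta_j^2+O(Y))$. For disjoint edges, $a$ and $a'$ match the endpoints either in the same way or in opposite ways. There are $O(Y^2)$ pairs of the first kind and $O(T)$ of the second. Thus
\begin{equation}\label{psi}
\log\Psi\le C\big(\gamma^2n|Y_\eta|+\gamma^2Y^2+\gamma^2T+\gamma^4T^2\big).
\end{equation}

\emph{Step 3: the terms involving $T$.} The matrix $M$ is a sum of $s$ independent uniform permutation matrices $\Pi_l$, one for each layer. So $T$ is a sum of $s^4$ terms $\tr(\Pi_{l_1}\Pi_{l_2}^T\Pi_{l_3}\Pi_{l_4}^T)$. At most $2s^2$ of these products cancel identically. Each other term counts the fixed points of a uniform permutation or of its square. These counts have bounded exponential moments, because the joint factorial moments of the numbers of $1$-cycles and $2$-cycles are at most those of independent Poisson variables with means $1$ and $1/2$. By Jensen's inequality,
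\[
T\le2ns+s^4R,\qquad R\ge0,\qquad\E e^R\le C .
\]
Hence $\gamma^2T\le o(1)+\tau^2R$. We also have $T\le\|M\|^2\|M\|_F^2\le s^2(n+2Y)$. If $Y>n$, this gives $\gamma^4T^2\le9\tau^2\gamma^2Y^2$. If $Y\le n$, it gives $\gamma^2T\le C\log K$, and so $\gamma^4T^2\le o(1)\gamma^2T+C\tau^2R\log K$. By Eqs.(\ref{small}) and (\ref{psi}),
\begin{equation}\label{Z}
\log\Psi\le Z:=C\gamma^2Y^2+o(1)\big(1+R+|Y_\eta|/s\big),
\end{equation}
where the $o(1)$ is deterministic.

\emph{Step 4: the terms involving $Y$ and $Y_\eta$.} Add the layers one at a time. If $M'$ is the sum of the previous permutation matrices, a new layer with permutation $\pi$ adds $\sum_aM'_{a\pi(a)}$ to $Y$. For $t>0$ put $c_{ab}=e^{tM'_{ab}}-1\le te^{ts}M'_{ab}$. Using $k!/(k-j)!\ge(k/e)^j$ again,
\[
\E_\pi\prod_a(1+c_{a\pi(a)})\le\exp\Big(\frac ek\sum_{a,b}c_{ab}\Big)\le\exp(ets\,e^{ts}).
\]
Therefore $\E e^{tY}\le\exp(ets^2e^{ts})$. In particular $\E e^{Y/s^2}=O(1)$, and for $y\ge2e^2s^2$,
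\[
\Pr(Y\ge y)\le e^{-\mathcal I(y)},\qquad\mathcal I(y)=\frac y{2s}\log\frac y{2es^2}.
\]

Let $C'$ be four times the constant in Eq.(\ref{Z}). We claim that $C'\gamma^2y^2\le\mathcal I(y)/2$ for $2e^2s^2\le y\le\varepsilon ns$. By concavity of the logarithm, it is enough to check the two endpoints. The left one holds because $\gamma^2s^3\to0$. The right one requires $4C'\varepsilon\gamma^2ns^2\le(1-o(1))\log K$. By Eq.(\ref{small}), this holds for small $\varepsilon$ in (P1), and for $\varepsilon=1$ in (P3). Integrating the tail bound gives
\[
\E\big[\one\{Y\le\varepsilon ns\}e^{C'\gamma^2Y^2}\big]=O(1).
\]

The part of $Y_\eta$ coming from pairs of frozen nodes is a sum of $\binom{3q}2$ fixed-point counts, so it has bounded exponential moments. Given $a,a'$, the rest is a linear form plus a quadratic form with zero diagonal in the unfrozen $\eta_i$. The quadratic form has norm at most $s$, and the squares of all coefficients sum to $O(Y)$. By replacement and Eq.(\ref{gauss}), the conditional moment generating function of this part at $\pm c/s$ is at most $e^{Cc^2Y/s^2}$. Hence $\E e^{c|Y_\eta|/s}=O(1)$ for a small $c$.

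These bounds show that $Z\to0$ in probability. By H\"older's inequality, they also show that $\E[\one\{Y\le\varepsilon ns\}e^{2Z}]=O(1)$. Uniform integrability now gives Eq.(\ref{last}), and with it Eq.(\ref{goal}). The proof of Theorem~\ref{main} is complete. \qed

\end{document}
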